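# On the feasible sets for which a single Lagrange multiplier suffices at second order: a classification under the Mangasarian–Fromovitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether the weak second-order optimality condition holds at a local minimizer depends on the functions chosen to describe the feasible set. For a set that has a description satisfying the Mangasarian–Fromovitz constraint qualification at a point, we determine when some description by finitely many $C^2$ constraints makes this condition necessary there for every objective function. This happens exactly when two conditions hold. The first is that the curvature functions of the set are sums of pairwise compatible functions of four explicit types. The second is an extension property, which is automatic when the tangent cone is a half-space. The proof rests on a complete list of the finite families of quadratic forms for which Yuan's lemma holds with every quadratic minorant. As a consequence, every such set in $\mathbb R^n$ with $n\le3$ has a suitable description, while some convex sets in $\mathbb R^4$ have none.

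**Keywords:** Nonlinear optimization, second-order optimality conditions, constraint qualifications, redundant constraints, Yuan's lemma.

**Mathematics Subject Classification** 90C30 · 90C46 · 90C20

## 1 Introduction

We consider the problem

$$\begin{array}{ll}\text{minimize}&f(x),\\ \text{subject to}&h_i(x)=0\quad\forall i\in\mathcal E,\\ &g_j(x)\le0\quad\forall j\in\mathcal J,\end{array}\tag{1}$$

with finite index sets and $C^2$ functions on $\mathbb R^n$. Its feasible set is $\Omega$, and $\bar x\in\Omega$ is fixed.

The weak second-order optimality condition (WSOC) asks for one Lagrange multiplier at which the Hessian of the Lagrangian is positive semidefinite on the critical subspace. Examples of Arutyunov [7] and Anitescu [2] show that it may fail at a local minimizer satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). It does hold if, in addition, the active gradients have locally constant rank [1], if their rank increases by at most one [17], or if the multipliers form a segment [8]. See [21] for recent extensions. In the spirit of Gould and Tolle [12], Haeser and Ramos [15] identified the weakest assumption that gives WSOC for every objective function. It is an inclusion $N_2(\bar x)\subseteq L_{2,W}(\bar x)^\circ$ between a second-order normal cone and the polar of a linearized cone.

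The left side of this inclusion depends only on $\Omega$, while the right side depends on the constraint functions. Moreover, every element of $N_2(\bar x)$ consists of the gradient and Hessian of an inequality valid on $\Omega$ [14]. One can therefore try to enforce the inclusion with redundant constraints, a device familiar from Lagrangian relaxation [4]. For a single objective this is trivial, since one may add $f(x)\ge f(\bar x)$. The question is whether one description serves all objectives. In other words, is the failure of WSOC a defect of the description or a property of the set?

We answer this question when (1) satisfies MFCQ at $\bar x$. Each normal vector determines a piecewise quadratic curvature function on the critical subspace. A suitable description exists if, and only if, an extension property holds and each curvature function is, up to a quadratic form, a sum of pairwise compatible functions of the types

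$$|p(x)|,\qquad \max_i\,\ell(x)m_i(x),\qquad \|y(x)\|_1^2,\qquad \|y(x)\|_\infty^2 .$$

Here $p$ is a quadratic form, $\ell$ and the $m_i$ are linear forms, and $y$ is a linear map into $\mathbb R^3$. This is Theorem 3.3. It shows that all counterexamples in $\mathbb R^3$ disappear after adding redundant constraints. It also shows that no description helps when three pieces of a curvature function meet transversally and two of them differ by a form of rank at least three.

The main step is Theorem 3.1, which lists all finite families of quadratic forms for which the lemma of Yuan [20] on two forms holds with every quadratic minorant. It also gives an explicit form, under MFCQ, to the weakest constraint qualification of [15] (Theorem 3.2). Earlier extensions of Yuan's lemma weaken its conclusion [11] or give sufficient conditions [13].

The closest results concern cones of positive semidefinite matrices that are generated by their rank-one elements. Such cones are classified in [9] when they are defined by equations (see also [16]), and in [5] when they are defined by two inequalities. The sufficiency part of Theorem 3.1 uses known facts of this kind [3, 5, 18], and our notion of compatibility adapts the non-intersecting constraints of [6, 19]. Our contribution is that the list is complete, and that it decides the question about sets.

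Section 2 contains the definitions and basic results. Section 3 presents the classification and its consequences, and Section 4 gives concluding remarks. The main geometric lemma is proved in the appendix.

**Notations:** We write $Wd^2=\langle d,Wd\rangle$. For a quadratic form $q(x)=Qx^2$ and a symmetric matrix $Z$, we put $q[Z]=\langle Q,Z\rangle$, so that $q[xx^T]=q(x)$. Inequalities between functions are pointwise. Linear forms are identified with vectors. For a set $R$ we write $\pm R=R\cup(-R)$. The polar of a cone $K$ is $K^\circ$, and ri denotes the relative interior. The *kink set* of a function is the set of points where it is not differentiable.

## 2 Second-order Conditions and Descriptions of the Feasible Set

Let $A(\bar x)$ be the set of active inequality constraints, and put

$$L_1=\{d:\langle\nabla h_i(\bar x),d\rangle=0,\ i\in\mathcal E;\ \langle\nabla g_j(\bar x),d\rangle\le0,\ j\in A(\bar x)\},\qquad S=L_1\cap(-L_1),\qquad N=L_1^\circ .$$

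For $w\in N$, let $C_w=L_1\cap w^\perp$, and let $\Lambda_w$ be the set of all $\nu=(\lambda,\mu)$ with $\mu\ge0$ and

$$\sum_{i\in\mathcal E}\lambda_i\nabla h_i(\bar x)+\sum_{j\in A(\bar x)}\mu_j\nabla g_j(\bar x)=w.$$

Note that $C_w=S$ for $w\in\operatorname{ri}N$. To each $\nu$ we attach the form

$$q_\nu(d)=\sum_{i\in\mathcal E}\lambda_i\nabla^2h_i(\bar x)d^2+\sum_{j\in A(\bar x)}\mu_j\nabla^2g_j(\bar x)d^2 .$$

**Definition 2.1.** *WSOC holds for $f$ at $\bar x$ if $w=-\nabla f(\bar x)$ belongs to $N$ and some $\nu\in\Lambda_w$ satisfies $\nabla^2f(\bar x)d^2+q_\nu(d)\ge0$ for all $d\in S$. The strong condition (SSOC) requires the same for all $d\in C_w$.*

**Definition 2.2.** *A description of $\Omega$ is a finite system of $C^2$ equations and inequalities on $\mathbb R^n$ whose solution set coincides with $\Omega$ near $\bar x$. It is qualified if WSOC, computed with this system, holds for every $C^2$ function having $\bar x$ as a local minimizer on $\Omega$.*

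From now on we assume that (1) satisfies MFCQ at $\bar x$. That is, the vectors $\nabla h_i(\bar x)$ are linearly independent, and some $d$ orthogonal to them has $\langle\nabla g_j(\bar x),d\rangle<0$ for all $j\in A(\bar x)$. The symbols above always refer to (1). Other descriptions need not satisfy any first-order constraint qualification.

Under MFCQ, $L_1$ is the tangent cone to $\Omega$, each $\Lambda_w$ is a nonempty polytope, and $\Lambda_w$ is a single point when $w$ is spanned by the equality gradients. The *curvature function* of $w\in N$ is

$$\kappa_w(d)=\max_{\nu\in\Lambda_w}q_\nu(d),\qquad d\in C_w .$$

It depends only on $\Omega$, because $-\kappa_w(d)$ is the support function, evaluated at $w$, of the second-order tangent set in the direction $d$ [10].

### 2.1 Preliminaries and Basic Results

The second-order normal cone is

$$N_2(\bar x)=\Big\{(w,W):\ \limsup_{x\in\Omega,\ x\to\bar x}\frac{\langle w,x-\bar x\rangle+\frac12W(x-\bar x)^2}{\|x-\bar x\|^2}\le0\Big\}.$$

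**Theorem 2.1** ([14]; see [15, Theorem 2.1]). *A pair $(w,W)$ belongs to $N_2(\bar x)$ if, and only if, there is a $C^2$ function $g$ with $g\le0$ on $\Omega$, $g(\bar x)=0$, $\nabla g(\bar x)=w$ and $\nabla^2g(\bar x)=W$.*

We also use the classical no-gap conditions under MFCQ [10]. At a local minimizer, $w=-\nabla f(\bar x)\in N$ and $\nabla^2f(\bar x)d^2+\kappa_w(d)\ge0$ on $C_w$. Conversely, if $w\in N$ and the inequality is strict for $d\ne0$, then $\bar x$ is a local minimizer. Apply the first statement to $-g$, and the second to quadratic objectives with gradient $-w$ and Hessian $-W+\varepsilon I$. This gives

$$N_2(\bar x)=\{(w,W):\ w\in N,\ Wd^2\le\kappa_w(d)\ \ \forall d\in C_w\}.\tag{2}$$

Consider the following cones of pairs $(w,r)$, where $r$ is a quadratic form on $S$:

$$\mathcal N_0=\{(w,W|_S):(w,W)\in N_2(\bar x)\},\qquad \mathcal N=\{(w,r):w\in N,\ r\le\kappa_w|_S\},\qquad \mathcal P=\{(0,r):r\ge0\}.$$

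The *jet cone* $\mathcal G$ of a description is the polyhedral cone generated by the pairs $(\nabla g(\bar x),\nabla^2g(\bar x)|_S)$ of its active constraints $g\le0$. An equation counts as two inequalities.

**Lemma 2.1.** *If a description is qualified, then $\mathcal N_0=\mathcal N=\mathcal G-\mathcal P$. Conversely, a description with critical subspace $S$ and $\mathcal N\subseteq\mathcal G-\mathcal P$ is qualified.*

*Proof.* We always have $\mathcal G-\mathcal P\subseteq\mathcal N_0\subseteq\mathcal N$, and the converse statement follows from (2).

The critical subspace of any description contains $S$, since $S$ lies in the tangent cone. By Theorem 2.1, a qualified description therefore has $\mathcal N_0=\mathcal G-\mathcal P$. This cone is closed, because $\kappa_0=0$ gives $\mathcal G\cap\mathcal P=\{0\}$.

Fix $(w_0,r_0)\in\mathcal N$ with $w_0\in\operatorname{ri}N$. Since $\Lambda_w+\Lambda_{w'}\subseteq\Lambda_{w+w'}$, the cone $\mathcal N$ is convex. For $(w,r)\in\mathcal N$ and $\varepsilon>0$ we have $C_{w+\varepsilon w_0}=S$, so $(w,r)+\varepsilon(w_0,r_0)\in\mathcal N_0$ by (2). Letting $\varepsilon\to0$ gives $\mathcal N=\mathcal N_0$. □

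By a *family* we mean a finite nonempty set $\mathcal Q$ of quadratic forms on a Euclidean space. We put

$$\phi_{\mathcal Q}(x)=\max_{q\in\mathcal Q}q(x),\qquad \Phi_{\mathcal Q}(Z)=\max_{q\in\mathcal Q}q[Z]\quad(Z\succeq0).$$

A member attaining the maximum is *maximal* at $x$ or at $Z$. The *chamber* of $q$ is the closed convex cone of all $Z\succeq0$ at which $q$ is maximal.

**Definition 2.3.** *$\mathcal Q$ is a Yuan family if every quadratic form $r\le\phi_{\mathcal Q}$ satisfies $r\le q$ for some $q\in\operatorname{conv}\mathcal Q$.*

Yuan's lemma [20] states that any two forms make up a Yuan family.

A *splitting* of $Z$ is a decomposition $Z=\sum x_ix_i^T$ with $\Phi_{\mathcal Q}(Z)=\sum\phi_{\mathcal Q}(x_i)$. A decomposition is a splitting as soon as one member is maximal at all the $x_i$. In a splitting, every member that is maximal at $Z$ is maximal at all the $x_i$.

**Lemma 2.2.** *The following are equivalent:*

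1. *$\mathcal Q$ is a Yuan family;*
2. *every $Z\succeq0$ has a splitting;*
3. *every $Z\succeq0$ at which at least two members are maximal has a splitting.*

*Proof.* For $Z\succeq0$ of trace one, let $\hat\Phi(Z)$ be the infimum of $\sum\phi_{\mathcal Q}(x_i)$ over all decompositions of $Z$. The epigraph of $\hat\Phi$ is the convex hull of the compact set $\{(xx^T,\phi_{\mathcal Q}(x)):\|x\|=1\}$ plus a vertical ray. So the infimum is attained, and $\hat\Phi(Z)$ is the supremum of $r[Z]$ over the forms $r\le\phi_{\mathcal Q}$. Since $\Phi_{\mathcal Q}\le\hat\Phi$, item 2 says that $r[Z]\le\Phi_{\mathcal Q}(Z)$ for all such $r$ and $Z$. By the minimax theorem, this is item 1.

Assume item 3, and let $Z$ span an extreme ray of a chamber. If two members are maximal at $Z$, a splitting shows that $Z$ has rank one. Otherwise $Z$ is extreme in the positive semidefinite cone and again has rank one. Chambers are generated by their extreme rays, so item 2 holds. □

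Thus the Yuan property depends only on $\Phi_{\mathcal Q}$. It is preserved by composition with a linear map $y$, and in particular by restriction to a subspace. Indeed, let $Z=UU^T$ and let the columns of $V$ split $yZy^T$. After padding with zero columns, $V=yUO$ for an orthogonal matrix $O$, and the columns of $UO$ split $Z$.

A family is *reduced* if each member is the only maximal one at some positive definite matrix. Deleting the other members does not change $\Phi_{\mathcal Q}$. Subfamilies of a reduced family are reduced. In a reduced family, the difference of two members is indefinite and no three members are collinear.

## 3 Classification Results

### 3.1 The Families that Satisfy Yuan's Lemma

A *block* is a family from Table 1, or such a family with one quadratic form added to all its members. In the table, $p$ is a quadratic form, $\ell$ and the $m_i$ are linear forms, and $y=(y_1,y_2,y_3)$ is a triple of linear forms.

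| Type | Members | Maximum |
|---|---|---|
| pair | $p,\ -p$ | $\lvert p\rvert$ |
| star | $\ell m_1,\dots,\ell m_k$ | $\max_i\ell m_i$ |
| octahedral | the eight forms $y_1^2+y_2^2+y_3^2\pm2y_1y_2\pm2y_1y_3\pm2y_2y_3$ | $\lVert y\rVert_1^2$ |
| cubical | $y_1^2,\ y_2^2,\ y_3^2$, and the four forms $\pm y_1y_2\pm y_1y_3\pm y_2y_3$ with an odd number of minus signs | $\lVert y\rVert_\infty^2$ |

Table 1: The four types of blocks.

The last four members of the cubical block are $r_\epsilon=-\sum_{i<j}\epsilon_i\epsilon_jy_iy_j$, with $\epsilon\in\{-1,1\}^3$. They lie below $\|y\|_\infty^2$ because

$$y_i^2-r_\epsilon=(\epsilon_iy_i+\epsilon_jy_j)(\epsilon_iy_i+\epsilon_ky_k),\qquad\{i,j,k\}=\{1,2,3\}.\tag{3}$$

**Definition 3.1.** *Two families $\mathcal B,\mathcal B'$ are compatible if $(\phi_{\mathcal B}-a)(\phi_{\mathcal B'}-a')\equiv0$ for some $a\in\mathcal B$ and $a'\in\mathcal B'$. A function is decomposable if it equals $\phi_{\mathcal B_1}+\dots+\phi_{\mathcal B_k}$ for pairwise compatible blocks $\mathcal B_1,\dots,\mathcal B_k$.*

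The following lemma is the core of the paper. Its proof is in the appendix.

**Lemma 3.1.** *A reduced Yuan family $\mathcal Q$ with at least two members contains a block $\mathcal B$ with at least two members such that $\phi_{\mathcal B}(x)=\phi_{\mathcal Q}(x)$ whenever two members of $\mathcal B$ attain $\phi_{\mathcal B}(x)$. In the last two types, $y_1,y_2,y_3$ are linearly independent.*

**Theorem 3.1.** *A finite family $\mathcal Q$ of quadratic forms is a Yuan family if, and only if, there are pairwise compatible blocks $\mathcal B_1,\dots,\mathcal B_k$ with*

$$\Phi_{\mathcal Q}=\Phi_{\mathcal B_1}+\dots+\Phi_{\mathcal B_k}.\tag{4}$$

*The blocks can be chosen reduced, with $y_1,y_2,y_3$ linearly independent in the last two types. In particular, a function is the maximum of some Yuan family if, and only if, it is decomposable.*

*Proof. Step 1: blocks are Yuan families.* For pairs this is Yuan's lemma.

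For a star we use the decomposition of [5, 18]. If $Z\ell=0$, every decomposition of $Z$ is a splitting. Otherwise let $x=Z\ell/\sqrt{\ell^TZ\ell}$. Then $Z-xx^T$ is positive semidefinite with range in $\ker\ell$, where all members vanish. This gives a splitting.

For the last two types we may take $y$ to be the identity of $\mathbb R^3$. An octahedral chamber is given by three sign conditions on $Z_{12},Z_{13},Z_{23}$ (compare [5]). Suppose that it has an extreme ray of rank $\rho\ge2$. Then $\rho(\rho+1)/2-1$ of the tight conditions are independent on the range, which forces $\rho=2$. Any two of the three forms share a linear factor, so they have a common zero $x\ne0$ in this plane. Moving along $\pm xx^T$ contradicts extremality. Hence the chamber is generated by rank-one matrices.

Now consider the cubical block. If $r_\epsilon$ is maximal at $Z$, the three products in (3) are nonpositive at $Z$. They are the pairwise products of three independent linear forms. By the octahedral case, $Z$ decomposes into vectors at which they are nonpositive, and $r_\epsilon$ is maximal at these vectors. If $y_1^2$ is maximal at $Z\ne0$, then $Z_{11}>0$, and the six forms $y_1^2-y_2^2$, $y_1^2-y_3^2$, $(y_1\pm y_2)(y_1\pm y_3)$ are nonnegative at $Z$. Anstreicher and Burer [3] proved that a matrix $Z\succeq0$ with $Z_{11}=1$ satisfying these six inequalities is a convex combination of matrices $xx^T$ with $x\in\{1\}\times[-1,1]^2$. This is a splitting. The members $y_2^2,y_3^2$ are treated in the same way.

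*Step 2: sufficiency of* (4). The right side of (4) is the function $\Phi$ of the family $\mathcal B_1+\dots+\mathcal B_k$. Suppose that $Z$ spans an extreme ray of one of its chambers and has rank at least two. Restrict all forms to the range of $Z$. Then $Z$ is positive definite, and the $\mathcal B_i$ remain pairwise compatible Yuan families.

Call $\mathcal B_i$ singular if two distinct members of it are maximal at $Z$. It suffices to find $x\ne0$ such that, in each singular family, the members maximal at $Z$ agree at $x$. Indeed, $Z\pm\varepsilon xx^T$ then stay in the chamber, a contradiction.

If at most one family is singular, take $x$ from a splitting for that family. Otherwise let $\mathcal B,\mathcal B'$ be singular, with $a,a'$ as in Definition 3.1. Let $b\in\mathcal B\setminus\{a\}$ and $b'\in\mathcal B'\setminus\{a'\}$ be maximal at $Z$. Since $\max\{a-b,a'-b'\}\ge0$, some convex combination of $a-b$ and $a'-b'$ is positive semidefinite. It is nonpositive at $Z$, so it is zero. Thus $a-b$ and $a'-b'$ are proportional. It follows that, in all singular families, the differences of maximal members are multiples of one form $p$ with $p[Z]=0$. Take for $x$ a nonzero root of $p$.

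*Step 3: necessity of* (4). We may assume that $\mathcal Q$ is reduced, and we use induction on its size. A single form is a block. Otherwise take $\mathcal B$ from Lemma 3.1.

For $a\in\mathcal B$, let $U_a$ be the set of $Z\succeq0$ at which $a$ is the only maximal member of $\mathcal B$. If $Z$ lies in no $U_a$, a splitting of $Z$ for $\mathcal B$ consists of vectors at which two members of $\mathcal B$ attain $\phi_{\mathcal B}$. So $\Phi_{\mathcal Q}(Z)=\Phi_{\mathcal B}(Z)$ for such $Z$.

Each $q\in\mathcal Q\setminus\mathcal B$ exceeds $\Phi_{\mathcal B}$ at some matrix, which must lie in some $U_a$. The convex set $\{Z\succeq0:q[Z]>a[Z]\}$ cannot meet the relative boundary of $U_a$, so it is contained in $U_a$. Assign $q$ to $a$, and let $\mathcal Q_a$ consist of $a$ and the forms assigned to it. Then $\Phi_{\mathcal Q_a}$ equals $\Phi_{\mathcal Q}$ on $U_a$ and equals $a$ outside $U_a$. Hence

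$$\Phi_{\mathcal Q}=\Phi_{\mathcal B}+\sum_{a\in\mathcal B}(\Phi_{\mathcal Q_a}-a).\tag{5}$$

Suppose that $q\ne a$ is maximal in $\mathcal Q_a$ at $Z$. Then $Z$ is in the closure of $U_a$, so $q$ is maximal in $\mathcal Q$ at $Z$, and a splitting for $\mathcal Q$ is a splitting for $\mathcal Q_a$. By Lemma 2.2, $\mathcal Q_a$ is a Yuan family.

By induction, $\Phi_{\mathcal Q_a}$ is a sum over pairwise compatible blocks of the required kind. Take a positive definite matrix at which only $a$ is maximal in $\mathcal Q_a$, and choose in each of these blocks a member that is maximal there. The chosen members add up to $a$. Subtracting them, we write $\Phi_{\mathcal Q_a}-a$ as a sum over blocks that contain the zero form. Each term is nonnegative, so it vanishes outside $U_a$. These blocks are therefore compatible with $\mathcal B$ and with the blocks obtained from any $a'\ne a$. Now (5) gives (4). □

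### 3.2 The Feasible Sets that Admit a Qualified Description

Let $\mathcal Q_w$ be the family of the forms $q_\nu|_S$, where $\nu$ runs over the vertices of $\Lambda_w$. We first treat the given description.

**Theorem 3.2.** *Assume MFCQ at $\bar x$. The description* (1) *is qualified if, and only if, for every $w\in N$ the family $\mathcal Q_w$ satisfies* (4) *for some pairwise compatible blocks.*

*Proof.* The fiber of the jet cone of (1) over $w$ is $\operatorname{conv}\mathcal Q_w$, and $\phi_{\mathcal Q_w}=\kappa_w|_S$. By Lemma 2.1, (1) is qualified exactly when every $\mathcal Q_w$ is a Yuan family. Apply Theorem 3.1. □

The sufficient conditions of [1, 8, 17] belong to the case in which $\operatorname{conv}\mathcal Q_w$ is a point or a segment, that is, to a single pair. We now allow the description to vary.

**Theorem 3.3.** *Assume that* (1) *satisfies MFCQ at $\bar x$. The following are equivalent:*

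1. *$\Omega$ has a qualified description.*
2. *Adding finitely many redundant $C^2$ inequalities to* (1) *gives a qualified description that satisfies MFCQ.*
3. *For every $w\in N$:*
   - (D) *the function $\kappa_w|_S$ is decomposable;*
   - (E) *every quadratic form below $\kappa_w$ on $S$ extends to a quadratic form below $\kappa_w$ on $C_w$.*

*Proof.* Clearly item 2 implies item 1.

Assume item 1, and let $\mathcal G$ be the jet cone of the qualified description. By Lemma 2.1, $\mathcal N_0=\mathcal N$, which is (E) in view of (2). The fiber of $\mathcal G$ over $w$ is a polyhedron. Its recession directions are negative semidefinite, because $\kappa_0=0$. Since $\mathcal N=\mathcal G-\mathcal P$, there is a finite family $\mathcal Q$ such that the forms below $\kappa_w|_S$ are exactly the forms below some element of $\operatorname{conv}\mathcal Q$. So $\mathcal Q$ is a Yuan family with maximum $\kappa_w|_S$, and Theorem 3.1 gives (D).

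Assume item 3. Each $w$ has its own Yuan family, and we must show that finitely many constraints generate all of these families. For $Z\succeq0$ on $S$, put

$$\Phi_w(Z)=\min\Big\{\sum\kappa_w(x_i):\ x_i\in S,\ \sum x_ix_i^T=Z\Big\}.\tag{6}$$

By (D), Lemma 2.2 and Theorem 3.1, $\Phi_w$ is the function $\Phi$ of a Yuan family. It is a sum of functions $\Phi_{\mathcal B}$ over reduced blocks, with independent $y_i$ in the last two types. The functions $\phi_{\mathcal B}$ are convex up to quadratic forms. Hence the kink set of their sum $\kappa_w|_S$ is the union of their kink sets.

*Step 1: the kinks of all the $\Phi_w$ lie in one finite arrangement.* The edges of the polytopes $\Lambda_w$ have only finitely many directions $\nu$, since each direction is determined by the set of $\mu_j$ that vanish on the edge. Let $\mathcal F$ be the finite set of nonzero forms $q_\nu|_S$ for these directions. At a kink of $\kappa_w|_S$, the optimal face of $\Lambda_w$ has an edge along which $q_\nu|_S$ is not constant. So every kink is a zero of a member of $\mathcal F$. Consequently, an irreducible polynomial that vanishes on a codimension-one part of the kink set divides a member of $\mathcal F$.

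Let $\mathcal W$ consist of $\mathcal F$ and of all products of two linear factors of members of $\mathcal F$, taken up to scale. We claim that each $\Phi_w$ is differentiable at every $Z\succ0$ with $p[Z]\ne0$ for all $p\in\mathcal W$. It suffices to check this for blocks with at least two members.

- For a pair, $\Phi_{\mathcal B}$ has kinks only on $p[Z]=0$. The form $p$ is indefinite, and $|p|$ has a kink at every nonsingular zero of $p$.
- For a star, $\Phi_{\mathcal B}(Z)=\psi(Z\ell)$ with $\psi=\max_im_i$, and $Z\ell\in\{\ell>0\}$. The kinks of $\psi$ in this half-space form codimension-one pieces of hyperplanes $m_i=m_j$. The function $\phi_{\mathcal B}$ has kinks on these pieces and at generic points of $\ker\ell$. So the corresponding forms $\ell(m_i-m_j)$ belong to $\mathcal W$.
- For an octahedral block, the kinks of $\Phi_{\mathcal B}$ lie on $(y_iy_j)[Z]=0$, and $\phi_{\mathcal B}$ has kinks along each $\ker y_i$.
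- For a cubical block, two distinct forms $r_\epsilon$ are never both maximal at $Z\succ0$, because their average is some $\pm y_iy_j$. By (3), all other differences of members are products of two of the forms $y_i\pm y_j$. The function $\phi_{\mathcal B}$ has kinks on an open part of the kernel of each of these linear forms.

This proves the claim.

*Step 2: the dependence on $w$ is piecewise linear.* The hyperplanes $p[Z]=0$, $p\in\mathcal W$, cut the positive definite cone into finitely many open convex cells $\sigma$. On each cell, $\Phi_w$ coincides with a form $r_\sigma(w)$. The forms $r_\sigma(w)$ make up a Yuan family with maximum $\kappa_w|_S$.

The chambers of this family are closures of unions of cells. So only finitely many collections of chambers occur as $w$ varies. A decomposition is a splitting exactly when its terms lie in a common chamber. Hence, for fixed $Z$, the minimum in (6) may be taken over a finite set of decompositions that does not depend on $w$.

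For each $x\in S$, the function $w\mapsto\kappa_w(x)$ is the value of a linear program, so it is positively homogeneous and piecewise linear on $N$. The same is then true of $w\mapsto\Phi_w(Z)$. Each cell contains a basis of the symmetric matrices on $S$. It follows that $N$ is a finite union of polyhedral cones on each of which all the maps $w\mapsto r_\sigma(w)$ are linear.

*Step 3: the new constraints.* Let $w_1,\dots,w_K$ be generators of these cones. Every pair $(w,r_\sigma(w))$ is a nonnegative combination of the finitely many pairs $(w_k,r_\sigma(w_k))\in\mathcal N$. By the Yuan property, these pairs and $-\mathcal P$ generate $\mathcal N$.

If $w_k$ is spanned by the equality gradients, then $\Lambda_{w_k}$ is a point, and the pair already lies in the jet cone of (1). For every other pair, (E), (2) and Theorem 2.1 provide a redundant constraint $g\le0$, active at $\bar x$, that realizes it. Add these constraints to (1). Their gradients lie in $N$, so the critical subspace is still $S$. They are negative on the MFCQ direction, so MFCQ still holds. By Lemma 2.1, the new description is qualified. □

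### 3.3 Consequences and Examples

**Corollary 3.1.** *Assume MFCQ at $\bar x$, and suppose that the tangent cone is a half-space of the null space of the equality gradients. Fix $w\in\operatorname{ri}N$. Then $\Omega$ has a qualified description if, and only if, $\kappa_w$ is decomposable. The same equivalence holds with SSOC in place of WSOC.*

*Proof.* For normals in $\operatorname{ri}N$, condition (E) is trivial, and the curvature functions differ from $\kappa_w$ by a positive factor and a quadratic form. The other normals are spanned by the equality gradients, so they have a single multiplier $\nu$. For these, (D) is clear, and (E) follows by extending $q_\nu|_S-r$ to a positive semidefinite form.

In the description of Theorem 3.3, item 2, every normal has either critical cone $S$ or a single multiplier. So SSOC holds whenever $\bar x$ is a local minimizer. Conversely, SSOC implies WSOC. □

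**Corollary 3.2.** *The maximum of any finite family of forms on $\mathbb R^2$ is decomposable. If $n\le3$ and MFCQ holds at $\bar x$, then $\Omega$ has a qualified description.*

*Proof.* The positive semidefinite $2\times2$ matrices of trace one form a disc. Its boundary circle consists of the rank-one matrices, and forms are affine functions on the disc. Given $\mathcal Q$, choose a finite set $V$ of at least three points of the circle that contains all points of the circle where two members agree. Let $\mathcal R$ be the set of affine pieces of the convex envelope of $\phi_{\mathcal Q}|_V$ on the polygon $\operatorname{conv}V$.

On an arc between consecutive points of $V$, one member $q$ is maximal throughout. For $r\in\mathcal R$, the function $q-r$ is nonnegative at both ends of the arc and nonpositive at some other point of $V$. So it is nonnegative on the arc. Thus $\mathcal Q\cup\mathcal R$ has maximum $\phi_{\mathcal Q}$. Points of the polygon have splittings supported on $V$, and every other point of the disc has a splitting supported on one arc. Hence $\mathcal Q\cup\mathcal R$ is a Yuan family, which proves the first statement.

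Now let $n\le3$. If $\dim S\le1$ or no inequality is active, every $\mathcal Q_w$ is a Yuan family, and (1) is qualified. Otherwise $\dim S=2$ and the tangent cone is a half-space, so Corollary 3.1 applies. □

**Corollary 3.3.** *Assume MFCQ at $\bar x$. Suppose that, for some $w\in N$ and $d\in S$, exactly three members $q_1,q_2,q_3$ of $\mathcal Q_w$ are maximal at $d$. If the gradients of $q_1-q_2$ and $q_1-q_3$ at $d$ are linearly independent and $q_1-q_2$ has rank at least three, then $\Omega$ has no qualified description.*

*Proof.* Near $d$, the kink set of $\kappa_w|_S$ contains the part of the irreducible quadric $q_1=q_2$ where $q_1>q_3$, and misses the part where $q_1<q_3$. Blocks other than pairs have their kinks in finitely many hyperplanes. So a decomposition of $\kappa_w|_S$ would contain a pair with $p$ proportional to $q_1-q_2$. Both parts would then consist of kinks, a contradiction. □

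**Example 3.1.** The convex set

$$\Omega=\big\{(x,t)\in\mathbb R^3\times\mathbb R:\ t\ge\|x\|^2+\max\{x_1x_3,\ x_2x_3+x_1^2,\ 0\}\big\}$$

is defined by three convex quadratic constraints with a Slater point. By Corollary 3.3 with $d=(0,0,1)$, it has no qualified description at the origin. If the term $x_1^2$ inside the maximum is deleted, the three forms make up a star, and the natural description is qualified.

**Example 3.2.** Consider $\{(x,t)\in\mathbb R^3\times\mathbb R:t\ge x_i^2,\ i=1,2,3\}$ at the origin. The form $r=-x_1x_2-x_1x_3-x_2x_3$ lies below $\|x\|_\infty^2$. Suppose that $r\le\sum\theta_ix_i^2$ with $\theta\geq 0$ and $\sum\theta_i=1$. Evaluating at $(1,-1,0)$ and its permutations gives $\theta=0$, which is impossible. So this description is not qualified. It becomes qualified after adding the four redundant constraints $t\ge r_\epsilon(x)$.

**Example 3.3.** Condition (E) cannot be omitted. Let $d$ range over the plane $d_1+d_2+d_3=0$, and consider at the origin the set of $(d,s,t)$ with

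$$s\ge0,\qquad t\ge d_1(d_2+s),\qquad t\ge d_2d_3,\qquad t\ge d_3d_1 .$$

MFCQ holds and $\dim S=2$, so (D) holds by Corollary 3.2. For $w=-\nabla t$, the cone $C_w$ is $\{t=0,\ s\ge0\}$, and $\kappa_w/2$ is the maximum of the three quadratic right sides.

The zero form lies below $\kappa_w/2$ on $S$ and touches it at $v_1=(0,1,-1)$, $v_2=(-1,0,1)$ and $v_3=(1,-1,0)$. An extension would be a form $s\,m(d)+\gamma s^2$, which by evenness would lie below the maximum for all real $s$. At each $v_i$ its gradient must be a convex combination of the gradients of the two maximal forms. The $d$-components force equal weights. The $s$-components then give $m(v_1)=m(v_3)=0$ and $m(v_2)=-1/2$. This contradicts $v_1+v_2+v_3=0$, so the set has no qualified description.

## 4 Conclusions

Under MFCQ, the failure of WSOC is always an effect of the description in dimension at most three. From dimension four on, it can be a property of the feasible set. Theorem 3.3 separates the two situations. Its main condition is that the curvature functions are built from four types of blocks, two of which depend on only three variables. Under MFCQ, any constraint qualification for WSOC must confine the Hessians to the list of Theorem 3.2.

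The results concern one feasible point at a time and do not allow additional variables. For SSOC, conditions (D) and (E) are necessary, but we have proved their sufficiency only in the setting of Corollary 3.1.

## A Proof of Lemma 3.1

Write $\phi=\phi_{\mathcal Q}$, and let $E_q$ be the set of vectors at which $q$ is maximal in $\mathcal Q$. We use two facts about polyhedral cones $R,R'$ with nonempty interior in a given space.

**(C1)** If $R$ has at least two facets, it is their convex hull. If $R\subseteq\{\ell\ge0\}$ has at least two facets not contained in $\ker\ell$, it is the convex hull of those facets. Indeed, through each interior point of $R$, respectively of $R\cap\{\ell=1\}$, there is a line that leaves this set in both directions.

**(C2)** If $R$ has at least two facets and $\pm R=\pm R'$, then $R'=R$ or $R'=-R$. Indeed, $R\cap(-R)$ has codimension at least two, so it does not disconnect the interior of $R'$.

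**Step 1: a two-point principle.** *Let $q,q'$ be maximal at $c$. Suppose that, among the members maximal at $c$, both take the largest value at $z$, and that $q-q'$ is not identically zero on $\operatorname{span}\{c,z\}$. Then $q$ and $q'$ are maximal at $z$.*

For small $\varepsilon>0$, both forms are maximal at the rank-two matrix $cc^T+\varepsilon zz^T$. The vectors of a splitting lie in $\operatorname{span}\{c,z\}$ and are zeros of $q-q'$. So they are multiples of $c$ or of $z$, and a nonzero multiple of $z$ must occur. (Matrices of rank two also serve as tests in the two-inequality theorem of [5].)

**Step 2: a generic tie.** Consider the irreducible factors of the differences of members. The points where two non-proportional factors vanish, or where a quadratic factor has zero gradient, form an algebraic set of codimension at least two. No member is maximal everywhere. So there is a segment that avoids this set, starts at a point where only one member $q$ is maximal, and ends outside $E_q$. Let $c$ be its first point at which a second member is maximal. Exactly one factor vanishes at $c$.

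Suppose that this factor is a quadratic form $p$. It is indefinite and irreducible, so its rank is at least three. The members maximal at $c$ differ by multiples of $p$, so there are exactly two of them. By Step 1, both are maximal at every zero of $p$ outside the tangent hyperplane at $c$. These zeros are dense in the zero set of $p$, so the two members form the required block.

We may therefore assume that the factor is linear. Then the members maximal at $c$ agree on a hyperplane through $c$, and they remain the maximal ones near $c$ in this hyperplane.

**Step 3: panels.** A *panel* is a pair $F=(H,\mathcal A)$, where $H=\ker\ell$ is a hyperplane and $\mathcal A$, with $|\mathcal A|\ge2$, is the exact set of maximal members on a nonempty open subset of $H$. By Step 2, a panel exists. The set $\mathcal A$ consists of all members that agree on $H$ with any given $q\in\mathcal A$. So a panel is determined by $H$ and one of its members. Its *support* $|F|$ is the closure of the interior of $E_q\cap H$ in $H$.

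For $q\in\mathcal A$ define

$$R(F,q)=\{x:\ \ell(x)\ge0,\ \text{and } m(x)\ge0\text{ whenever }q-\ell m\in\mathcal A\}.$$

Changing the sign of $\ell$ replaces this cone by its opposite. It has nonempty interior: if only $q$ is maximal at $Z\succ0$, then $Z\ell$ is an interior point. Outside $H$, the set $\pm R(F,q)$ is where $q$ is largest in $\mathcal A$. Hence

$$E_q\subseteq H\cup\pm R(F,q).\tag{7}$$

In particular:

**(P)** A convex subset of $E_q\cap\{\ell\ge0\}$ that is not contained in $H$ lies in $R(F,q)$.

Suppose that two members $q$ and $q-\ell m$ are largest in $\mathcal A$ at a point $z\notin H$. Since $\ell m$ is indefinite, $m$ is not a multiple of $\ell$. So there is $c\in H$ with $m(c)\ne0$ at which the set of maximal members is $\mathcal A$. By Step 1, both members are maximal in $\mathcal Q$ at $z$. If $|F|=H$, the star $\mathcal A$ is therefore the required block. *From now on we assume that no panel has a whole hyperplane as its support.*

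Call a facet $G$ of $R(F,q)$ *far* if it is not contained in $H$. A far facet exists and lies in some $\ker m$ with $q-\ell m\in\mathcal A$. We have just seen that both members are maximal on $G$. So $\ker m$ and $q$ determine a panel $F_G$, and (7) gives

$$|F_G|=\pm G.\tag{8}$$

By our assumption, $G$ is not a half-space of $\ker m$, so it has at least two facets. It follows that $R(F,q)$ has at least two far facets.

This relation between panels is symmetric. With the orientation $m\ge0$, the inequality $\ell\ge0$ is among those defining $R(F_G,q)$, and $|F|\subseteq\pm R(F_G,q)$ by (7). Thus

$$R(F_G,q)\cap H\text{ is a far facet of }R(F_G,q),\text{ and its panel is }F.\tag{9}$$

**Step 4: tiles.** Say that $q\in\mathcal A$ *borders* $F$ if $R(F,q)\cap|F|$ has nonempty interior in $H$. In that case we call $R=R(F,q)$ a *tile* of $q$. We claim that

$$|F|=\pm(R\cap H),\qquad R(F_G,q)=R\ \text{ for every far facet }G,\qquad \partial R\subseteq E_q\subseteq\pm R.\tag{10}$$

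Let $G_1,\dots,G_k$, $k\ge2$, be the far facets, given by $m_i\ge0$. Let $R_i=R(F_{G_i},q)$, oriented by $m_i$. By (8) and (9), $\pm(R_i\cap H)=|F|$ for all $i$. Choose $c\in R\cap|F|$ with all $m_i(c)>0$. Every cone $R_i\cap H$ contains $c$ and not $-c$. By (C2), these cones are one and the same cone $G_0$. All $m_i$ are nonnegative on $G_0$, so $G_0\subseteq R$.

The far facets of $R_i$ other than $G_0$ lie in $R$ by (P). By (C1), $R_i\subseteq R$.

Conversely, (P) gives $G_j\subseteq R_i$ whenever $j\ne i$. A facet of $G_i$ lies either in some $G_j$ with $j\ne i$, or in $H$. In the second case it lies in $R_j\cap H=G_0$ for any $j\ne i$. In both cases it lies in $R_i$. By (C1), first $G_i\subseteq R_i$ and then $R\subseteq R_i$.

This proves the first two parts of (10), and also $\partial R\subseteq E_q$. The inclusion $E_q\subseteq\pm R$ follows from (7) applied to $F$ and to all the $F_{G_i}$.

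By (10), a tile has at least three facets, and any of them can play the role of $G_0$. Moreover, *exactly two members border each panel.* To see this, take an interior point $c$ of $|F|$ with $m(c)\ne0$ whenever $\ell m$ is a difference of two members of $\mathcal A$. Exactly one member $q$ has $c\in R(F,q)$, and exactly one, different from it, has $-c\in R(F,q)$. Both border $F$, and by (10) no other member does.

**Step 5: tiles are triangular or quadrilateral.** We first show:

**(B)** If a far facet $G$ of any cone $R(F,q)$ has at least two facets not contained in $H$, then $q$ borders $F_G$.

Those facets of $G$ lie in other far facets of $R(F,q)$, which lie in $R(F_G,q)$ by (P). By (C1), $G\subseteq R(F_G,q)$, which proves (B).

Let $G_0\subseteq\ker\ell$ and $G\subseteq\ker m$ be two facets of a tile $R$ of $q$, and let $F$ be the panel of $G_0$. After scaling $m$, the form $q'=q-\ell m$ is a member of $F$, and $G$ is also a far facet of $R(F,q')$. Suppose that $G$ has at least two facets not contained in $\ker\ell$. By (B), $q'$ is then the second member bordering $F_G$. So $q'$, and with it $\ker\ell$, is determined by $G$.

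Thus, for each facet $G$ of $R$, at most one other facet $G_0$ has this property. Since there are at least two other facets, $G$ has exactly two facets. So the lineality space of $R$ has codimension three, and modulo this space $R$ is a cone over a polygon. Each side of the polygon is non-adjacent to at most one other side. Hence the polygon is a triangle or a quadrilateral. Below, *edges* of a tile are its extreme rays modulo its lineality space.

**Step 6: a quadrilateral tile gives a cubical block.** Choose independent linear forms such that the tile of $q$ is $\{y_1\ge|y_2|,\ y_1\ge|y_3|\}$. Apply Step 5 to the opposite facets in $y_1=\pm y_2$. We obtain a member $q_2=q+\alpha(y_2^2-y_1^2)$, $\alpha>0$, which has a tile. By (9), that tile has these two facets, up to sign, among its own. It is therefore quadrilateral, with the same four edges up to sign. Since it lies in $\{y_2^2\ge y_1^2\}$, it equals $\{y_2\ge|y_1|,\ y_2\ge|y_3|\}$ up to sign.

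In the same way, a member $q_3=q+\beta(y_3^2-y_1^2)$ has the tile $\{y_3\ge|y_1|,\ y_3\ge|y_2|\}$. Both $q_2$ and $q_3$ are maximal on the common facet in $y_2=y_3$, so $\alpha=\beta$. Rescale $y$ so that $\alpha=1$.

Let $\mathcal B$ be the cubical block containing $q,q_2,q_3$. Then $\phi_{\mathcal B}=\max\{q,q_2,q_3\}\le\phi$. By (3), two members of $\mathcal B$ attain $\phi_{\mathcal B}$ only on the boundaries of the three tiles and of their opposites. There $\phi_{\mathcal B}=\phi$ by (10).

**Step 7: triangular tiles give an octahedral block.** Assume that no tile is quadrilateral. Subtracting a form from all members, we may suppose that $q=0$ has the tile $\{y_1,y_2,y_3\ge0\}$, with independent $y_i$. Let $F=(\ker y_1,\mathcal A)$ be the panel of its facet in $\ker y_1$.

The sets $R(F,q')\cap\{y_1=1\}$, $q'\in\mathcal A$, are the domains of linearity of a convex piecewise affine function, so they form a polyhedral complex. One of its minimal faces is $V=\{y=(1,0,0)\}$. Modulo $\ker y$, the cells containing $V$ are convex polygonal regions of a plane, with vertex $V$.

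None of these cells has a bounded side. Such a side would come from a far facet $G$ as in (B). By (B) and (9), there would then be a tile with two non-adjacent facets, which we have excluded. So the cells containing $V$ are angles with vertex $V$. They cover the plane, and there are no other cells.

In particular, the second member $q_1$ bordering $F$ has the tile $\{y_1\ge0,\ y_2\le0,\ y_3\le0\}$. The form $q_1$ vanishes on $\ker y_1$ and on $V$, so

$$q_1=-y_1(\alpha_{12}y_2+\alpha_{13}y_3).$$

The other two facets give $q_2$ and $q_3$ in the same way, with coefficients $\alpha_{ij}$. On $\{y_3=0,\ y_1y_2<0\}$, both $q_1$ and $q_2$ are maximal and $q=0$ is not, by (10). Thus $\alpha_{12}=\alpha_{21}>0$, and likewise for the other indices. Rescale the $y_i$ so that all $\alpha_{ij}=4$. Then

$$\max\{0,q_1,q_2,q_3\}=\|y\|_1^2-(y_1+y_2+y_3)^2 .$$

This is $\phi_{\mathcal B}$ for an octahedral block $\mathcal B$, and $\phi_{\mathcal B}\le\phi$. Two members of $\mathcal B$ attain $\phi_{\mathcal B}$ only on the hyperplanes $\ker y_i$, where $\phi_{\mathcal B}=\phi$ by (10).

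**Step 8: the block is contained in $\mathcal Q$.** In Steps 6 and 7, each $r\in\mathcal B$ satisfies $r\le\phi$, with equality on open parts of three distinct hyperplanes. By the Yuan property, $r\le\sum\theta_qq$ for some convex combination of members of $\mathcal Q$. Each $q$ with $\theta_q>0$ equals $r$ wherever $r=\phi$. So the quadratic form $q-r$ vanishes on three distinct hyperplanes, and $r=q\in\mathcal Q$. □
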